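# The Minimax Complexity of Asynchronous Block Descent for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the iteration complexity of asynchronous block descent in the probabilistic model of Cannelli, Facchinei, Kungurtsev and Scutari. There are $N$ blocks, and the delays are at most $\delta$ and may depend on the selected block. Among any $T+1$ consecutive iterations, each block has, at least once, conditional probability at least $p$ of being selected. With $H=(T+1)/p$, the complexity bound of those authors grows at least like $H\delta^2/\epsilon$. We add to their algorithm a test that discards some updates. The resulting method is monotone, admits stepsizes independent of $\delta$, has only stationary limit points almost surely, and needs $O(\Gamma/\epsilon)$ iterations, where
$$\Gamma=H\sqrt{1+m}+\sqrt N\,(T+1+\delta),\qquad m=\min\{\delta,\ N,\ N(T+1+\delta)/H\}.$$
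The same bound holds under nonconvex block constraints. A lower bound, matching up to an absolute constant, holds for every zero-respecting block method when $N\ge513$ and either $H\ge8N$ or $p=1$.

## 1 Introduction

We consider the problem
$$\min_{x=(x_1,\dots,x_N)}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),\qquad x_i\in\mathcal X_i,\quad i=1,\dots,N,\tag{P}$$
with $f$ smooth and possibly nonconvex, and each $g_i$ convex.

Cannelli, Facchinei, Kungurtsev and Scutari [1] proposed the asynchronous algorithm AsyFLEXA for (P). At iteration $k$, a worker holds a delayed vector $\tilde x^k\triangleq(x_1^{k-d_1^k},\dots,x_N^{k-d_N^k})$ and an index $i=i^k$. Using a strongly convex surrogate $\tilde f_i$ of $f$, it computes
$$u^k\triangleq\operatorname*{argmin}_{z\in\mathcal X_i}\big\{\tilde f_i(z;\tilde x^k)+g_i(z)\big\}-x_i^k\tag{1}$$
and writes
$$x_i^{k+1}=x_i^k+\gamma u^k.\tag{2}$$

Their model of asynchrony requires neither uniform sampling nor independence between indices and delays. It has three parameters: a delay bound $\delta$, a window length $T$, and a minimal selection probability $p$ (see Section 3). Throughout, we write
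$$H\triangleq\frac{T+1}{p},\quad W\triangleq T+1+\delta,\quad m\triangleq\min\Big\{\delta,N,\frac{NW}{H}\Big\},\quad \Gamma\triangleq H\sqrt{1+m}+\sqrt N\,W.\tag{3}$$

The main result of [1], Theorem 1, proves almost sure convergence for stepsizes of order $1/(1+\delta^2)$. Its bound on the number of iterations needed for $\epsilon$-stationarity is of order at least $H(1+\delta^2)/\epsilon$. We show that the optimal order in this model is $\Gamma/\epsilon$.

**Major contributions.**

1. *A faster method in the same model.* If the step (2) is taken only when it passes a simple test, then the objective never increases and the admissible stepsizes do not depend on $\delta$. The complexity is $O(\Gamma/\epsilon)$, in expectation and with high probability (Theorem 1).

2. *A matching lower bound.* No zero-respecting block method improves on $\Gamma/\epsilon$, whatever its stepsize rule (Theorem 2). The two bounds agree in $N$, $T$, $p$, $\delta$ and $\epsilon$ simultaneously, with no logarithmic gap. They therefore also identify when linear speedup can be guaranteed.

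3. *A separation from constant stepsizes.* For the unmodified algorithm we reduce $\delta^2$ to $\delta$. We also show that its worst-case complexity can be of order $H\delta/\epsilon$ in a setting where $\Gamma$ is of order $H+\delta$ (Proposition 1).

4. *Nonconvex constraints.* The upper bound extends to nonconvex block constraints, with the same constants and without a constraint qualification (Theorem 3).

**Related work.** The classical theory of bounded delays is in [2]. The closest later results are the following.

• *On dependent delays.* For smooth unconstrained problems, Sun, Hannah and Yin [3] allow stepsizes up to $2/(L(2\delta+1))$ without independence. Ubl and Hale [4] give locally chosen stepsizes. Wu et al. [5] adapt the stepsizes to the observed delays, so that their sum over a delay window stays bounded. Stepsizes of order $1/\delta$ lead to at least $H\delta/\epsilon$ iterations in the worst case, and we know of no better published guarantee for the full model of [1].

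• *On linear speedup.* More is known under stronger sampling assumptions: uniform sampling in [6, 7, 8], and i.i.d. sampling in [9]. For convex problems and uniform sampling, Cheung, Cole and Tao [10, 11] determine how many processors stochastic coordinate descent can use with linear speedup. Their negative result concerns that particular algorithm, whereas Theorem 2 concerns a class of methods.

• *On discarding updates.* Picky SGD [12] drops a full stochastic gradient when the iterate has moved too far since it was read. LAG [13] skips communications that are small relative to recent steps. The benefit of not repeating a block within a delay window appears in [1, 7]. Our test builds on these three ideas. Its additional ingredient is a comparison with the recent path length divided by $\sqrt N$.

• *On lower bounds.* We use the chain technique and the zero-respecting property of Carmon et al. [14]; see [15] for a chain argument with delays. Our scheduler is semi-random, in the spirit of [16]. The new device is a hidden list of blocks, distributed exactly like the random selections, on which simultaneous moves are penalized.

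**Notation.** Norms are Euclidean unless marked otherwise, and $\nabla_i$ is the gradient with respect to block $i$. We set $x^l=x^0$ for $l<0$ and $a_+=\max\{a,0\}$. We write $a\asymp b$ when $a/b$ lies between two positive absolute constants.

## 2 Asynchronous Algorithmic Framework

The constraints are convex until Section 5.

**Assumption A (On Problem (P)).**

- **(A1)** Each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex.
- **(A2)** $f$ is $C^1$ on a neighborhood of $\mathcal X\triangleq\prod_i\mathcal X_i$.
- **(A3)** Each $\nabla_if$ is $L$-Lipschitz on $\mathcal X$.
- **(A4)** Each $g_i$ is convex and continuous on $\mathcal X_i$.
- **(A5)** $F(x^0)-\inf_{\mathcal X}F\le\Delta$ for some $\Delta\in(0,\infty)$.

**Assumption B (On the surrogates).** For all $i$ and all $y\in\mathcal X$:

- **(B1)** $\tilde f_i(\cdot;y)$ is $C^1$ near $\mathcal X_i$ and $c$-strongly convex on $\mathcal X_i$.
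- **(B2)** $\nabla\tilde f_i(y_i;y)=\nabla_if(y)$.
- **(B3)** $\nabla\tilde f_i(\cdot;y)$ is $L_E$-Lipschitz on $\mathcal X_i$, with $L_E\ge c$.

These conditions are weaker than those of [1]. We do not need coercivity, Lipschitz continuity of $g_i$, or any regularity of $\tilde f_i$ in its second argument.

Let $s_l\triangleq\|x^{l+1}-x^l\|$, and define
$$D_k\triangleq\Big(\sum_{l=k-\delta}^{k-1}s_l^2\Big)^{1/2},\qquad \ell_k\triangleq\sum_{l=k-W}^{k-1}s_l,\qquad \theta_k\triangleq\frac{4L}{c}\max\Big\{D_k,\frac{\ell_k}{\sqrt N}\Big\}.\tag{4}$$

> **Algorithm 1: Screened AsyFLEXA (S-AsyFLEXA)**
>
> Choose $x^0\in\mathcal X$ and $\gamma\in(0,1]$. For $k=0,1,\dots$:
>
> **(S.1)** The system produces $(i^k,d^k)$.
>
> **(S.2)** The direction $u^k$ is computed by (1).
>
> **(S.3)** The step is *accepted* if (i) no step on block $i^k$ was accepted in iterations $k-\delta,\dots,k-1$, and (ii) $\|u^k\|\ge\theta_k$.
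>
> **(S.4)** An accepted step is applied as in (2). Otherwise $x^{k+1}=x^k$.

**Discussion on Algorithm 1.**

1. *On the test.* Condition (i) makes $D_k$ an upper bound on $\|x^k-\tilde x^k\|$. The comparison with $D_k$ then guarantees descent. The comparison with $\ell_k$ rules out long runs of short steps, which could change the gradient substantially while barely decreasing $F$.

2. *On the cost.* Rejected iterations are counted in all our bounds. The test needs one time stamp per block, a shared counter, and a shared log of the last $W$ step lengths. With running sums it takes $O(1)$ scalar operations once $\|u^k\|$ is known. As in [5], these operations must be atomic with the write. This suits shared memory or a parameter server. For systems with no shared register, Proposition 1(a) below still applies.

## 3 S-AsyFLEXA: Probabilistic Model

Let $\mathcal F^k$ be the $\sigma$-algebra generated by $(i^l,d^l)_{l\le k}$, with $\mathcal F^{-1}$ trivial. Then $x^k$ and $\theta_k$ are $\mathcal F^{k-1}$-measurable. We adopt the model of [1] unchanged, writing $p$ for $p_{\min}$.

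**Assumption C (On the probabilistic model).** There are integers $\delta\ge0$, $T\ge1$ and a number $p\in(0,1]$ such that:

- **(C1)** $0\le d_i^k\le\delta$ for all $i$ and $k$.
- **(C2)** Almost surely, for all $i$ and $k$, some $t\in\{k,\dots,k+T\}$ satisfies $\mathbb P(i^t=i\mid\mathcal F^{t-1})\ge p$.
- **(C3)** $d^k_{i^k}=0$ for all $k$.

Summing the probabilities in C2 gives $H\ge N$. One may read $H$ as the mean waiting time of the least favored block. The number $m\le\delta$ acts as an effective delay.

### 3.1 Examples and special cases

**1. Essentially cyclic rules.** If $p=1$, then $\Gamma\asymp\sqrt N(T+\delta)$.

**2. History-dependent sampling.** If $T=1$, then $\Gamma\asymp H+\sqrt{NH\delta}+\sqrt N\delta$.

**3. Few blocks and uneven workers.** If $N$ is bounded, then $\Gamma\asymp H+\delta$. The waiting time and the delay add instead of multiplying.

## 4 S-AsyFLEXA: Convergence Results

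Let $\operatorname{prox}_i(v)\triangleq\operatorname{argmin}_{z\in\mathcal X_i}\{g_i(z)+\frac12\|z-v\|^2\}$. Following [1], we measure stationarity by
$$M_F(x)\triangleq\big(x_i-\operatorname{prox}_i(x_i-\nabla_if(x))\big)_{i=1}^N.$$
This map is continuous and vanishes exactly at the stationary points of (P). Let $K_\epsilon$ be the first $k$ with $\mathbb E\|M_F(x^k)\|^2\le\epsilon$, and put $\kappa\triangleq1+L_E$.

**Theorem 1.** *Under Assumptions A–C, run Algorithm 1 with $\gamma=\sigma c/(2L)\le1$, where $\sigma\in(0,1]$. Set*
$$\mathcal B\triangleq\frac{\kappa^2L\Delta}{c^2}\Big(\frac{32(H+W)}{\sigma}+192\,\sigma\min\{H\delta,NW\}+1168\sqrt N\,W\Big).$$
*Then:*

*(a) Almost surely, $M_F(x^k)\to0$ and all limit points of $\{x^k\}$ are stationary.*

*(b) On every sample path, $\{F(x^k)\}$ is nonincreasing and convergent.*

*(c) $\mathbb E\sum_{k\ge0}\|M_F(x^k)\|^2\le\mathcal B$, and hence $K_\epsilon\le\mathcal B/\epsilon$. For $\alpha\in(0,1)$, the series is at most $2(1+\ln(1/\alpha))\mathcal B$ with probability at least $1-\alpha$.*

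*(d) If $c\le2L$, the choice $\sigma=(1+m)^{-1/2}$ gives*
$$K_\epsilon\le1500\,\frac{\kappa^2L}{c^2}\cdot\frac{\Gamma\Delta}{\epsilon}.$$

*Proof.* See Appendix 7.2.

The condition $c\le2L$ can always be met by enlarging $L$. The algorithm uses neither $\epsilon$ nor $\Delta$, and $p$ enters only through the tuning in (d).

The lower bound applies to methods that receive more information than Algorithm 1 uses.

**Definition 1.** A *zero-respecting block method* starts from $x^0=0$ and knows $\mathcal X$, the $g_i$, and all parameters. At iteration $k$ it receives $(i^k,d^k)$ and the entire *section* $f(\cdot,\tilde x^k_{-i^k})$ on $\mathcal X_{i^k}$. It then replaces block $i^k$ by a point of $\mathcal X_{i^k}$, which may be any function of everything received so far. The only restriction is that a scalar variable stays at zero until some received section depends on it.

The class contains proximal linearization and regularized exact block minimization on boxes, with any deterministic rule for stepsizes, discarding, or blockwise momentum.

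**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $N\ge513$, $T\ge1$, $\delta\ge0$, $p\in(0,1]$ and $\Delta\ge C_0\epsilon>0$. Suppose that $H\ge8N$, or that $p=1$ and $H\ge N$. For every zero-respecting block method, there exist an instance of (P) and a process $(i^k,d^k)$ satisfying Assumptions A and C, with $L=1$, $g_i=0$ and box constraints, such that*
$$K_\epsilon\ge\frac{\Gamma\Delta}{C_0\,\epsilon}.$$

*Proof.* See Appendix 7.3.

With the proximal-linear surrogate and $c=L_E=1$, Algorithm 1 is a zero-respecting block method on such instances. The minimax complexity over this class is therefore of order exactly $\Gamma\Delta/\epsilon$.

Since $H\ge N$ always holds, the hypothesis $H\ge8N$ asks for a constant factor of slack in $p$. Theorem 2 makes no claim about exactly uniform sampling. As is usual for such bounds, the block dimensions grow with $\Delta/\epsilon$.

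The next result shows that a sharper analysis of the original algorithm could not give Theorem 1. The stepsize range in part (a) is the one found in [3] for smooth problems.

**Proposition 1.** *Consider AsyFLEXA, in which every step is accepted, with $\gamma\in(0,1]$.*

*(a) Under Assumptions A–C, if $\bar c\triangleq c-\gamma L(\delta+\frac12)>0$, then*
$$\mathbb E\sum_{k\ge0}\|M_F(x^k)\|^2\le\frac{\Delta}{\gamma\bar c}\big(32\kappa^2H+8\gamma^2L^2(T+1)^2\big).$$

*(b) Let $N=2$ and $L=1$, and use the proximal-linear surrogate with $c=1$. Fix any $T$, $p$ and $\delta$. If $\gamma\lfloor(\delta+1)/2\rfloor\ge3$, some admissible instance and process produce a nonstationary limit point. For every $\gamma$ and $\Delta\ge8\epsilon$, some admissible instance and process have $K_\epsilon\ge H\Delta/(16\gamma\epsilon)$.*

*Proof.* See Appendix 7.4.

For $N=2$, any constant stepsize that guarantees convergence thus has worst-case complexity of order at least $H\delta\Delta/\epsilon$. Algorithm 1 needs $O((H+\delta)\Delta/\epsilon)$ iterations.

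*Speedup.* Suppose, as in [1], that $\delta$ is proportional to the number of workers and that iterations are a proxy for work. The optimal worst-case guarantee then exhibits linear speedup exactly as long as $\Gamma$ stays within a constant factor of its value at $\delta=0$. In Example 1 this lasts until $\delta\asymp T$, and in Example 2 until $\delta\asymp H/N$.

In particular, take $T=1$ and $p=1/(4N)$. For $1\le\delta\le N$, the best speedup that a zero-respecting block method can guarantee is of order $\sqrt\delta$. The linear speedup known for uniform sampling is therefore lost when selection probabilities are only bounded below by a constant multiple of $1/N$.

## 5 Nonconvex Constraints

We now add constraints $x_i\in\mathcal K_i$, where $\mathcal K_i\subseteq\mathcal X_i$ is closed and possibly nonconvex. Assumptions A and B still refer to $\mathcal X$.

**Assumption D (On the inner approximations).** For each $y_i\in\mathcal K_i$, a closed convex set $\mathcal K_i(y_i)$ is given, with $y_i\in\mathcal K_i(y_i)\subseteq\mathcal K_i$.

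The convex majorants of the constraint functions used in [1, Section 5] produce such sets. In (1), replace $\mathcal X_i$ by $\mathcal K_i(x_i^k)$. Define $M_F^c(x)$ like $M_F(x)$, with $\mathcal K_i(x_i)$ in place of $\mathcal X_i$.

**Theorem 3.** *Let Assumptions A–D hold, let $x^0\in\prod_i\mathcal K_i$, and choose $\gamma$ as in Theorem 1. Then all iterates are feasible, and $M_F^c(x^k)\to0$ almost surely. Statements (b)–(d) of Theorem 1 hold for $M_F^c$, with the same constants.*

*Proof.* See Appendix 7.5.

Constraint regularity is needed only to interpret the limit. If $M_F^c$ is continuous and vanishes only at stationary points, as in the Mangasarian–Fromovitz setting of [1, Section 5], then all limit points are stationary almost surely.

## 6 Conclusions

A scalar acceptance test brings the complexity of AsyFLEXA down to $O(\Gamma/\epsilon)$. In the range covered by Theorem 2, this is optimal among zero-respecting block methods. We do not know whether the same order is attainable without a shared log. The minimax complexity for $N\le H<8N$ and $p<1$ also remains open.

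## References

[1] L. Cannelli, F. Facchinei, V. Kungurtsev, G. Scutari. Asynchronous parallel algorithms for nonconvex optimization. arXiv:1607.04818.

[2] D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.

[3] T. Sun, R. Hannah, W. Yin. Asynchronous coordinate descent under more realistic assumptions. NeurIPS 2017; arXiv:1705.08494.

[4] M. Ubl, M. T. Hale. Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes. arXiv:2203.11307.

[5] X. Wu, S. Magnússon, H. R. Feyzmahdavian, M. Johansson. Delay-adaptive step-sizes for asynchronous learning. arXiv:2202.08550.

[6] J. Liu, S. J. Wright. Asynchronous stochastic coordinate descent: parallelism and convergence properties. *SIAM J. Optim.* 25, 2015.

[7] D. Davis. The asynchronous PALM algorithm for nonsmooth nonconvex problems. arXiv:1604.00526.

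[8] D. Davis, B. Edmunds, M. Udell. The sound of APALM clapping: faster nonsmooth nonconvex optimization with stochastic asynchronous PALM. NeurIPS 2016.

[9] C. Traoré, S. Salzo, S. Villa. Convergence of an asynchronous block-coordinate forward-backward algorithm for convex composite optimization. arXiv:2201.05498.

[10] Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254.

[11] Y. K. Cheung, R. Cole, Y. Tao. Parallel stochastic asynchronous coordinate descent: tight bounds on the possible parallelism. arXiv:1811.05087.

[12] A. Cohen, A. Daniely, Y. Drori, T. Koren, M. Schain. Asynchronous stochastic optimization robust to arbitrary delays. arXiv:2106.11879.

[13] T. Chen, G. B. Giannakis, T. Sun, W. Yin. LAG: lazily aggregated gradient for communication-efficient distributed learning. NeurIPS 2018.

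[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[15] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT 2020.

[16] A. Blum, J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms* 19, 1995.

[17] G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57, 1962.

## 7 Appendix

### 7.1 Preliminaries

Lemmas 1–3 apply with or without the acceptance test. Let $\mathcal A$ be the set of accepted iterations and $e_k\triangleq\|x^k-\tilde x^k\|$. Let $r_i(x)$ be the norm of block $i$ of $M_F(x)$.

**1. Properties of one step.**

**Lemma 1.** *For all $k$,*
$$r_{i^k}(x^k)\le\kappa\|u^k\|+Le_k.\tag{5}$$
*For $k\in\mathcal A$,*
$$F(x^{k+1})\le F(x^k)-\gamma\Big(c-\frac{\gamma L}{2}\Big)\|u^k\|^2+\gamma Le_k\|u^k\|.\tag{6}$$

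*Proof.* Let $i=i^k$, $\hat x=x_i^k+u^k$ and $\hat v=\nabla\tilde f_i(\hat x;\tilde x^k)$. By C3 and B2, $\nabla\tilde f_i(x_i^k;\tilde x^k)=\nabla_if(\tilde x^k)$.

Both $\operatorname{prox}_i$ and $I-\operatorname{prox}_i$ are nonexpansive. Hence $(z,v)\mapsto z-\operatorname{prox}_i(z-v)$ is nonexpansive in each argument. By optimality, this map vanishes at $(\hat x,\hat v)$. Therefore
$$r_i(x^k)\le\|u^k\|+\|\nabla_if(x^k)-\hat v\|\le\|u^k\|+Le_k+L_E\|u^k\|,$$
which is (5).

Optimality also gives $\langle\hat v,u^k\rangle+g_i(\hat x)-g_i(x_i^k)\le0$. By B1,
$$\langle\nabla_if(\tilde x^k),u^k\rangle+g_i(\hat x)-g_i(x_i^k)\le-c\|u^k\|^2.$$
Now (6) follows from the descent lemma in block $i$, the convexity of $g_i$, and $\|\nabla_if(x^k)-\nabla_if(\tilde x^k)\|\le Le_k$. ∎

**2. A symmetric form of A3.** Let $\Pi=\operatorname{diag}(\Pi_i)$ be the orthogonal projector onto the subspace parallel to the affine hull of $\mathcal X$. The next lemma says that A3 also bounds the restricted Lipschitz constant of [6].

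**Lemma 2.** *Let $x,x'\in\mathcal X$.*

*(a) If $x$ and $x'$ differ in only one block, then $\|\Pi(\nabla f(x')-\nabla f(x))\|\le L\|x'-x\|$.*

*(b) If $x_i=x_i'$, then $|r_i(x')-r_i(x)|\le\|\Pi_i(\nabla_if(x')-\nabla_if(x))\|$.*

*Proof.* (a) Let $h=x'-x$ be supported on block $j$. Suppose first that both points lie in the relative interior of $\mathcal X$. For small $v$ in the range of $\Pi$,
$$f(x'+v)-f(x+v)=\int_0^1\langle\nabla_jf(x+v+\tau h),h_j\rangle\,d\tau.$$
By A3, this function of $v$ is $L\|h\|$-Lipschitz. Its gradient at $0$ is $\Pi(\nabla f(x')-\nabla f(x))$, which proves the claim. In general, apply this to $(1-\tau)x+\tau x^\circ$ and $(1-\tau)x'+\tau x^\circ$, with $x^\circ$ in the relative interior, and let $\tau\downarrow0$.

(b) The map $\operatorname{prox}_i$ is nonexpansive, and $\operatorname{prox}_i(x_i-v)$ depends on $v$ only through $\Pi_iv$. ∎

**3. From selected blocks to all blocks.** Fix an integer $\rho\ge0$. Let $w=T+1+\rho$ and $I_k=\{k,\dots,k+2w-1\}$.

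Let $\mathcal G^t$ be the set of blocks $i$ that satisfy $\mathbb P(i^t=i\mid\mathcal F^{t-1})\ge p$ and have no accepted step in iterations $t-\rho,\dots,t-1$. This set is $\mathcal F^{t-1}$-measurable, and $|\mathcal G^t|\le1/p$.

Let $\mathcal U_k$ be the set of blocks with no accepted step in $I_k$, and let $\mathcal S_{ik}=\{t\in I_k:i\in\mathcal G^t\}$. For a nonnegative array $(b_{it})$, put
$$\operatorname{Av}_k(b_{it})\triangleq\sum_{i\in\mathcal U_k}\frac1{|\mathcal S_{ik}|}\sum_{t\in\mathcal S_{ik}}b_{it}\ \le\ N\max_{i,\ t\in I_k}b_{it}.\tag{7}$$

**Lemma 3.** *Almost surely, these averages are well defined, and*
$$\sum_k\operatorname{Av}_k(b_{it})\le2(T+1)\sum_t\sum_{i\in\mathcal G^t}b_{it},\tag{8}$$
$$\sum_k\|M_F(x^k)\|^2\le4w\sum_{t\in\mathcal A}r_{i^t}(x^t)^2+2\sum_k\operatorname{Av}_k\big(r_i(x^t)^2\big)+2L^2\sum_k\Big(\sum_{t\in I_k}s_t\Big)^2.\tag{9}$$

*Proof.* Let $i\in\mathcal U_k$. At each of the last $w+T+1$ iterations of $I_k$, block $i$ has had no accepted step in the preceding $\rho$ iterations. These iterations contain at least $w/(T+1)$ disjoint windows of length $T+1$. By C2, $|\mathcal S_{ik}|\ge w/(T+1)$. Since each $t$ lies in at most $2w$ sets $I_k$, (8) follows.

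Fix $k$ and let $v_i=\sum_{t\in I_k}\|\Pi_i(\nabla_if(x^{t+1})-\nabla_if(x^t))\|$. By Minkowski's inequality and Lemma 2(a),
$$\Big(\sum_iv_i^2\Big)^{1/2}\le L\sum_{t\in I_k}s_t.$$
By Lemma 2(b), $r_i(x^k)^2\le2r_i(x^t)^2+2v_i^2$ whenever $t\in I_k$ and $x_i^t=x_i^k$. For $i\notin\mathcal U_k$, use this at the first accepted iteration of block $i$ in $I_k$. For $i\in\mathcal U_k$, average it over $\mathcal S_{ik}$. Summing over $i$ and $k$ gives (9). ∎

**4. Bennett's inequality [17].** Let $X$ be a sum of independent centered variables, each at most $1$ in absolute value, with total variance at most $V$. Then
$$\mathbb P(X\ge\lambda)\le\exp\big(\lambda-(V+\lambda)\ln(1+\lambda/V)\big).$$
Using $\ln(1+u)\ge2u/(2+u)$, and then Bernoulli's inequality with exponent $\lambda/4$, we obtain
$$\mathbb P(X\ge\lambda)\le(1+\lambda/V)^{-\lambda/2}\le(4V/\lambda^2)^2\qquad\text{for }\lambda\ge4.\tag{10}$$

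### 7.2 Proof of Theorem 1

*Descent.* By (S.3)(i), the nonzero steps in iterations $k-\delta,\dots,k-1$ act on distinct blocks, so they are orthogonal. The vector $x^k-\tilde x^k$ is the sum of some of them. Hence
$$Le_k\le LD_k\le c\,\theta_k/4.\tag{11}$$
For $k\in\mathcal A$ we have $\theta_k\le\|u^k\|$. Since $\gamma L/2\le c/4$, (6) gives
$$F(x^{k+1})\le F(x^k)-\frac{\gamma c}{2}\|u^k\|^2.$$
This proves (b). Let $Y_t=\|u^t\|^2\mathbf 1\{t\in\mathcal A\}$. On every sample path,
$$\sum_tY_t\le\bar Q\triangleq\frac{2\Delta}{\gamma c}=\frac{4L\Delta}{\sigma c^2},\qquad\sum_ts_t^2\le\gamma^2\bar Q=\frac{\sigma\Delta}{L}.\tag{12}$$

*Path length.* For $t\in\mathcal A$ we have $s_t=\gamma\|u^t\|\le\frac{c}{2L}\|u^t\|$ and $\ell_t\le\frac{c\sqrt N}{4L}\|u^t\|$. Expanding the square,
$$\ell_k^2\le\sum_{t=k-W}^{k-1}s_t(s_t+2\ell_t)\le\frac{\gamma c\sqrt N}{L}\sum_{t=k-W}^{k-1}Y_t.$$
By (12),
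$$\sum_k\ell_k^2\le\frac{2\sqrt N\,W\Delta}{L}.\tag{13}$$

Take $\rho=\delta$ in Lemma 3, so that $w=W$. Then
$$\sum_{t\in I_k}s_t=\ell_{k+W}+\ell_{k+2W},\qquad\max_{t\in I_k}\ell_t\le\ell_k+\ell_{k+W}+\ell_{k+2W}.$$
Together with (7) and (13), this yields
$$\sum_k\Big(\sum_{t\in I_k}s_t\Big)^2\le\frac{8\sqrt NW\Delta}{L},\qquad\sum_k\operatorname{Av}_k(\ell_t^2/N)\le\frac{18\sqrt NW\Delta}{L}.\tag{14}$$

*Staleness.* By (8) and $|\mathcal G^t|\le1/p$,
$$\sum_k\operatorname{Av}_k(D_t^2)\le2H\sum_tD_t^2\le2H\delta\sum_ts_t^2.$$
By (7), we also have $\operatorname{Av}_k(D_t^2)\le N\sum_{l=k-\delta}^{k+2W-1}s_l^2$, and the sum of this over $k$ is at most $3NW\sum_ts_t^2$. Hence
$$\sum_k\operatorname{Av}_k(D_t^2)\le3\min\{H\delta,NW\}\frac{\sigma\Delta}{L}.\tag{15}$$

*Sampling.* By (5), (11) and $c\le\kappa$,
$$r_{i^t}(x^t)^2\le\kappa^2\big(\|u^t\|+\theta_t/4\big)^2\le2\kappa^2\max\{\|u^t\|^2,\theta_t^2\}.\tag{16}$$
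In particular, $\sum_{t\in\mathcal A}r_{i^t}(x^t)^2\le2\kappa^2\bar Q$.

Define the $\mathcal F^{t-1}$-measurable numbers $z_{it}=(r_i(x^t)^2-2\kappa^2\theta_t^2)_+$. Suppose that $i^t\in\mathcal G^t$, so that (S.3)(i) holds. If the step is rejected, then $\|u^t\|<\theta_t$, and (16) gives $z_{i^t,t}=0$. If it is accepted, (16) gives $z_{i^t,t}\le2\kappa^2Y_t$. Therefore
$$p\sum_{i\in\mathcal G^t}z_{it}\le\mathbb E\big[\mathbf 1\{i^t\in\mathcal G^t\}z_{i^t,t}\mid\mathcal F^{t-1}\big]\le2\kappa^2\,\mathbb E[Y_t\mid\mathcal F^{t-1}].$$
This step uses no independence between $i^t$ and $d^t$. With $\hat Q\triangleq\sum_t\mathbb E[Y_t\mid\mathcal F^{t-1}]$, (8) gives
$$\sum_k\operatorname{Av}_k(z_{it})\le4\kappa^2H\hat Q.\tag{17}$$

*Conclusion.* By the definitions of $z_{it}$ and $\theta_t$,
$$r_i(x^t)^2\le z_{it}+\frac{32\kappa^2L^2}{c^2}\Big(D_t^2+\frac{\ell_t^2}{N}\Big).$$
Substitute this and (14)–(17) into (9). Almost surely,
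$$\sum_k\|M_F(x^k)\|^2\le8\kappa^2(W\bar Q+H\hat Q)+\frac{\kappa^2L\Delta}{c^2}\Big(192\sigma\min\{H\delta,NW\}+1152\sqrt NW\Big)+16L\Delta\sqrt NW.\tag{18}$$
Since $\mathbb E\hat Q\le\bar Q$ and $\kappa\ge c$, the expectation of the right side is at most $\mathcal B$. The series is thus finite almost surely, and (a) follows from the continuity of $M_F$.

For the tail bound, note that $Y_t/\bar Q\in[0,1]$ and that $e^{-y}\le1-y/2$ on $[0,1]$. Hence
$$\exp\Big(\sum_{t\le k}\frac{\frac12\mathbb E[Y_t\mid\mathcal F^{t-1}]-Y_t}{\bar Q}\Big)$$
is a supermartingale with initial value $1$. By (12) and Fatou's lemma, $\mathbb E\exp(\hat Q/(2\bar Q))\le e$. By Markov's inequality, $\hat Q\le2(1+\ln(1/\alpha))\bar Q$ with probability at least $1-\alpha$. With (18), this completes (c).

Finally, let $\sigma=(1+m)^{-1/2}$. Since $m\le N$, we have $W/\sigma\le\sqrt{2N}\,W$. The quantity $\sigma\min\{H\delta,NW\}$ is at most $\sqrt NW$ if $m=N$, and equals $\sigma Hm\le H\sqrt m$ otherwise. The bracket in $\mathcal B$ is therefore at most $224H\sqrt{1+m}+1406\sqrt NW$, which proves (d). ∎

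### 7.3 Proof of Theorem 2

The objective is a chain of *links*. Each link becomes visible only after the previous one has advanced by about $\sqrt N$ units. In each delay window, about half of the relevant selections come from a hidden list on which simultaneous moves are penalized. The method cannot recognize these selections, so $\mu\ge1$ selections advance a link by only about $\sqrt\mu$.

Symbols introduced in this subsection are local to it.

**Step 1: The timetable.** Let $n=\lfloor(N-1)/2\rfloor$, so that $n\ge256$ and $n\ge N/3$. Designate $n$ *main* blocks and $n$ *relay* blocks. The remaining one or two blocks are *dummies*. Put
$$q=\max\{1,\lfloor1/(2p)\rfloor\},\qquad G=\lceil n/q\rceil,\qquad G'=\lceil(N-n)/q\rceil.$$
Note that $1/(4p)\le q\le1/p$. Split the main blocks into $G$ groups and the other blocks into $G'$ groups, each of size at most $q$. Pad every group to size $q$ with copies of a dummy.

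We have $G+G'\le T+1$. If $p=1$, this is the hypothesis $H\ge N$. If $H\ge8N$, then $G+G'\le\lceil(T+1)/4\rceil+\lceil(T+1)/2\rceil\le T+1$.

Time is organized as follows.

- A *period* has $T+1$ iterations. The first $G'$ draw an independent uniform element from each non-main group in turn. The last $G$, called *slots*, serve the main groups in turn, as specified in Step 4. The remaining iterations select a dummy.
- A *frame* has $\omega=\max\{1,\lfloor(\delta+1)/(T+1)\rfloor\}$ periods, and hence $S=\omega G$ slots. Its length satisfies $\omega(T+1)\ge W/4$.
- The slots of a frame are divided into $\lceil S/S_0\rceil$ *rounds* of at most $S_0=\min\{S,\delta+1\}$ consecutive slots.

The *snapshot* of a round is the state of the main blocks just before its first slot. A slot reads the main blocks from the snapshot of its round. Any other iteration reads them as they were at the start of its frame, which is the snapshot of the frame's first round. The selected block and all non-main blocks are always read without delay.

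Thus C3 holds. To check C1, note that if $\delta\ge T$, a frame lasts at most $\delta+1$ iterations. If $\delta<T$, a frame is one period, its slots come last, and a round lasts at most $\delta+1$ iterations.

Let $\nu=\min\{1,n/q\}$ and $\mu=\nu S_0$. Then $n/q\le\nu G\le2n/q$, so $\nu S\ge np\,\omega\ge NW/(12H)$. If $\nu<1$, then $G=1$ and $S_0=S$. In all cases, therefore,
$$\mu\ge\min\{\nu S,\delta+1\}\ge m/12.$$

Fix $\eta=10^{-4}$ and set
$$\Phi=\max\Big\{1,\Big\lfloor\frac{\eta q}{\omega}\sqrt{\frac{\max\{1,\mu\}}{n}}\Big\rfloor\Big\}.$$
A *full epoch* consists of $\Phi$ frames. Its length $\mathcal L=\Phi\omega(T+1)$ satisfies
$$\sqrt n\,\mathcal L\ge\max\Big\{\frac{\sqrt n\,W}{4},\ \frac{\eta H}{8}\sqrt{\frac{1+m}{13}}\Big\}\ge c_1\Gamma\tag{19}$$
for an absolute constant $c_1>0$.

A full epoch has $R=\Phi\lceil S/S_0\rceil$ rounds. For a slot $t$ of the epoch, let $\varrho_t$ be the uniform law on its padded group. Define $\pi_r\in\mathbb R^n$ by $\pi_r(i)=\sum_{t\in\text{round }r}\varrho_t(i)$ for each main block $i$. Then
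$$\|\pi_r\|_1\le\mu,\qquad\sum_{r=1}^R\pi_r(i)=\beta\triangleq\frac{\Phi\omega}{q}.$$

We call the case $\Phi>1$, $\mu>1$ the *penalized case*. In this case $\beta\le\eta\sqrt{\mu/n}$ and $R\mu\le2\Phi\nu S\le4n\beta$. Hence
$$\beta\le R\beta\le4\eta^2,\qquad R\sqrt\mu\le4\eta\sqrt n.\tag{20}$$

**Step 2: One link.** Let $\varphi(s)=\int_0^s\min\{1,\tau_+\}\,d\tau$. Then $\varphi'$ is $1$-Lipschitz with values in $[0,1]$, and $(s-\frac12)_+\le\varphi(s)\le s_+$.

Draw a *list* of independent $z_t\sim\varrho_t$, one for each slot of a full epoch. Let $C_r$ be the set of main blocks whose first appearance in the list is in round $r$. These sets are disjoint. Put $Z=\bigcup_rC_r$ and
$$v_r=\mathbf 1_{C_r}-\pi_r,\qquad\lambda_r=4\sqrt{\mu+|C_r|},$$
$$P^{(r)}(y)=\sum_{i=1}^ny_i-4\sum_{r'\le r}\lambda_{r'}\,\varphi\Big(\frac{\langle v_{r'},y\rangle}{\lambda_{r'}}-2\Big).$$
Set $P=P^{(R)}$ if we are in the penalized case and $|Z|\le n/32$. Otherwise set $P(y)=\sum_iy_i$. For every list, the following hold on $[0,1]^n$:

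- **(P1)** Each $\partial_iP$ is $2$-Lipschitz, and $|\partial_iP|\le9$.
- **(P2)** If $y$ has at most one nonzero entry, then $P(y)=\sum_iy_i$.
- **(P3)** If $P(y)\le2\sqrt n$, then at least $n/4$ indices satisfy $y_i\le\frac12$ and $\partial_iP(y)\ge1$.

These are immediate for the plain sum, so let $P=P^{(R)}$. Property (P1) follows from $\sum_r|v_r(i)|\le1+\beta\le2$ and $\|v_r\|^2\le|C_r|+\mu=\lambda_r^2/16$. For (P2), note that $\langle v_r,y\rangle\le1\le2\lambda_r$.

For (P3), we have $P(y)\ge\sum_iy_i-4|Z|$. Hence $\sum_iy_i\le2\sqrt n+n/8\le n/4$, and at least $n/2$ entries are at most $\frac12$. At least $n/4$ of these lie outside $Z$. For such $i$, all $v_r(i)$ are nonpositive, so $\partial_iP\ge1$.

**Step 3: The objective.** Take $J=2J_0+1$ links $y^1,\dots,y^J\in[0,1]^n$, with $J_0$ chosen below. The $i$th main block consists of the $y_i^j$ with $j$ even. The $i$th relay block consists of those with $j$ odd. Each dummy holds one variable, on which the objective does not depend.

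For odd $j$, let $P_j$ be the plain sum. For even $j$, build $P_j$ as in Step 2, from independent lists. Put $\zeta_j=P_j(y^j)/\sqrt n$ and $\zeta_0=2$.

Fix a nondecreasing $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=3$ on $[2,\infty)$. Define
$$h(\zeta)=\sum_{j=1}^J\big[\varphi(\chi(\zeta_{j-1})-\zeta_j)-\chi(\zeta_{j-1})\big],\qquad f_0(y)=\sqrt n\,h(\zeta).\tag{21}$$
Then $f_0(0)\le0$ and $f_0\ge-3J\sqrt n$. Moreover, $\partial f_0/\partial y_i^j=\partial_jh\cdot\partial_iP_j$, where
$$\partial_jh=-\varphi'(\chi(\zeta_{j-1})-\zeta_j)-\chi'(\zeta_j)\big[1-\varphi'(\chi(\zeta_j)-\zeta_{j+1})\big]$$
and the second term is absent for $j=J$.

Each $\partial_jh$ is a bounded Lipschitz function of at most three consecutive variables, with absolute constants. So $\nabla h$ is Lipschitz with an absolute constant. By (P1), the map $y\mapsto\zeta$ is $9$-Lipschitz, and every block gradient satisfies
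$$\|\nabla_if_0(y)-\nabla_if_0(y')\|\le9\|\nabla h(\zeta)-\nabla h(\zeta')\|+2\max_j\|\partial_jh\|_\infty\|y-y'\|\le\Lambda\|y-y'\|$$
for an absolute constant $\Lambda\ge2$.

Set
$$\vartheta=4\Lambda\sqrt{\epsilon/n},\qquad f(x)=\frac{\vartheta^2}{\Lambda}f_0(x/\vartheta),\qquad J_0=\Big\lfloor\frac{\sqrt n\,\Delta}{144\Lambda\epsilon}\Big\rfloor,$$
and constrain every variable to $[0,\vartheta]$. For $C_0$ large enough, $J_0\ge1$. Assumption A then holds with $L=1$, since the initial gap is at most $48\Lambda\epsilon J/\sqrt n\le\Delta$. We keep writing $y=x/\vartheta$.

Suppose that $y^J=0$, and let $j\ge1$ be the first index with $\zeta_j\le2$. Then $\chi(\zeta_{j-1})=3$, so $\partial_jh\le-1$. By (P3), at least $n/4$ variables are at most $\vartheta/2$ and have partial derivative of $f$ at most $-\vartheta/\Lambda$. Therefore
$$y^J=0\quad\Longrightarrow\quad\|M_F(x)\|^2\ge\frac n4\cdot\frac{\vartheta^2}{\Lambda^2}=4\epsilon.\tag{22}$$

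**Step 4: The scheduler.** Run epochs $e=1,\dots,J_0$ consecutively. Epoch $e$ stops after $\Phi$ frames, in which case it is *full*. It stops earlier if $\zeta_{2e}>1$ at the end of an earlier frame.

In slot $t$ of epoch $e$, toss a fair coin $\xi_t\in\{0,1\}$. If $\xi_t=1$, select the entry $z_t$ of the list of link $2e$. Otherwise select a fresh sample from $\varrho_t$. After the last epoch, always use fresh samples.

For fixed lists, the iterates are functions of the past indices and delays, so this rule defines a process of the kind considered in Section 3. Once per period, at a fixed position, each block has conditional selection probability at least $1/(2q)\ge p$ if $q\ge2$, and equal to $1$ if $q=1$. Thus C2 holds.

*Claim.* Until the end of epoch $e$, all links $j>2e$ are zero, and no section depends on their variables or on their lists.

We use induction over the iterations. Each frame of epoch $e$ starts with $\zeta_{2e}\le1$; for the first frame this holds because $y^{2e}=0$. On the domain of a section, each link $j>2e$ has at most one nonzero entry, so $\zeta_j\in[0,1]$ by (P2). Hence the terms $j\ge2e+2$ of (21) vanish.

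It remains to consider the term $j=2e+1$. A relay block reads the main blocks as they were at the start of the frame. For it, $\chi(\zeta_{2e})=0$ and the term vanishes. For any other block, $\zeta_{2e+1}=0$ on the whole section. The zero-respecting property now completes the induction.

**Step 5: Most epochs are full.**

**Lemma 4.** *With the lists drawn at random, each epoch is full with probability at least $3/4$.*

*Proof.* By the Claim, the run before epoch $e$ is independent of the list of link $2e$. Draw the coins and fresh samples of epoch $e$ in advance, for a full epoch. Condition on all randomness other than these and that list. The selections $i_t$ in the slots are then independent, have laws $\varrho_t$, and are independent of the coins. Below, $y$ denotes link $2e$, and vectors are extended by zero on dummies.

If $\Phi=1$, there is nothing to prove. If $\Phi>1$ and $\mu\le1$, then $P(y)$ is at most the number of slots that select a main block. This number has mean $n\beta\le\eta\sqrt n$, and Markov's inequality suffices.

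Now consider the penalized case. Define an *auxiliary run* that always lasts $\Phi$ frames. In it, an iteration that reads the snapshot of round $r$ receives the section built with $P^{(r-1)}$ in place of $P_{2e}$. If the method is undefined on this input, it leaves the block unchanged. Thus only list entries of completed rounds enter the sections. Let $y^{[r]}$ be the snapshot of round $r$ in this run. We introduce three events.

*Event $\mathcal E_1$: $\langle v_r,y^{[r']}\rangle\le4\sqrt\mu$ for all $r'\le r\le R$.*

Condition on the rounds before $r$, which fixes $y=y^{[r']}$. Since $y\ge0$,
$$\langle v_r,y\rangle\le\sum_{t\in\text{round }r}\big(y_{z_t}-\langle\varrho_t,y\rangle\big).$$
The summands are independent and centered. The vector $y$ is supported on blocks already selected, so their total variance is at most $V=\sum_{t'}\pi_r(i_{t'})$, where $t'$ runs over the slots before round $r$.

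Since $\pi_r(i)\le\beta$, we have $\mathbb EV\le\mu\beta$ and $\operatorname{Var}V\le\mu\beta^2$. Hence $\mathbb EV^2\le2\mu^2\beta^2$. By (10) with $\lambda=4\sqrt\mu$, a given pair $(r',r)$ fails with probability at most $\beta^2/8$. By (20),
$$\mathbb P(\mathcal E_1^c)\le R^2\beta^2/8\le2\eta^4.$$

*Event $\mathcal E_2$: $|Z|\le n/32$ and $\sum_r\lambda_r\le\sqrt n/20$.*

We have $\mathbb E|Z|\le n\beta$ and $\mathbb E\lambda_r\le4\sqrt{2\mu}\le6\sqrt\mu$. By (20) and Markov's inequality,
$$\mathbb P(\mathcal E_2^c)\le128\eta^2+480\eta.$$

For the third event, let $y(t)$ be the state before slot $t$. Let $o_t$ and $b_t$ be the values of entry $i_t$ before and after that slot. Put
$$X_\tau=\sum_{t\le\tau}\big(\xi_t-\tfrac12\big)b_t,\qquad X'_\tau=\sum_{t\le\tau}\big(o_t-\langle\varrho_t,y(t)\rangle\big).$$

*Event $\mathcal E_3$: $|X_\tau|\le\sqrt n/16$ and $|X'_\tau|\le\sqrt n/16$ for all $\tau$.*

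In the auxiliary run, $y(t)$ is a function of $(z_{t'},\xi_{t'},i_{t'})_{t'<t}$, and $b_t$ is a function of these variables and $i_t$. The coin $\xi_t$ is independent of all of them. Hence $X$ and $X'$ are martingales. Their second moments are at most $\sum_t\mathbb P(i_t\text{ is main})=n\beta$. By Kolmogorov's maximal inequality,
$$\mathbb P(\mathcal E_3^c)\le512\beta\le2048\eta^2.$$

The three failure probabilities sum to less than $1/4$. Assume from now on that all three events occur.

Let $\tau$ be the last slot of a round $r$, let $y$ be the state after it, and put $U=\sum_{t\le\tau}b_t$. Every nonzero value held by an entry was written in some slot. Therefore
$$\sum_iy_i\le U,\qquad\sum_{t\le\tau}\langle\varrho_t,y(t)\rangle\le\beta\sum_i\max_{t\le\tau}y_i(t)\le\beta U.$$
If $t\le\tau$, $\xi_t=1$ and $i_t$ is main, then $i_t\in Z_r\triangleq\bigcup_{r'\le r}C_{r'}$. Consequently,
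$$\sum_{i\in Z_r}y_i=\sum_{t\le\tau,\ i_t\in Z_r}(b_t-o_t)\ge\sum_{t\le\tau}\xi_tb_t-\sum_{t\le\tau}o_t\ge\Big(\frac12-\beta\Big)U-\frac{\sqrt n}{8}.$$
Subtract $\sum_{r'\le r}\langle\pi_{r'},y\rangle\le\beta U$ and use $\beta\le1/8$. This gives $\sum_{r'\le r}\langle v_{r'},y\rangle\ge U/4-\sqrt n/8$. Since $\lambda\varphi(s/\lambda-2)\ge s-\frac52\lambda$,
$$P(y)\le P^{(r)}(y)\le U-4\Big(\frac U4-\frac{\sqrt n}8\Big)+10\sum_{r'}\lambda_{r'}\le\sqrt n.\tag{23}$$

Finally, we compare the auxiliary run with the true one. Let $y\in[0,1]^n$ differ from $y^{[r']}$ in at most one entry. For $r\ge r'$, the event $\mathcal E_1$ and the bound $|v_r(i)|\le1$ give
$$\langle v_r,y\rangle\le4\sqrt\mu+1\le2\lambda_r.$$
Thus $P(y)=P^{(r'-1)}(y)$, so every auxiliary section equals the true section at the same delayed vector. By induction, the two runs coincide for as long as the epoch lasts. By (23), the epoch does not stop early. ∎

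**Step 6: Conclusion.** By Lemma 4 and averaging, there is a fixed choice of lists for which the expected number of non-full epochs is at most $J_0/4$. Use these lists to define the instance and the scheduler.

With probability at least $1/2$, at least $J_0/2$ epochs are full. On this event, the Claim gives $y^J=0$ at every iteration $k\le J_0\mathcal L/2$. By (22), $\mathbb E\|M_F(x^k)\|^2\ge2\epsilon$ for all such $k$. Using (19),
$$K_\epsilon\ge\frac{J_0\mathcal L}{2}\ge\frac{c_1}{576\Lambda}\cdot\frac{\Gamma\Delta}{\epsilon}.\qquad∎$$

### 7.4 Proof of Proposition 1

(a) We have $e_k\le\sum_{l=k-\delta}^{k-1}s_l$. Hence, for every $K$,
$$\sum_{k\le K}e_k^2\le\delta^2\gamma^2\sum_{k\le K}\|u^k\|^2.$$
Summing (6) and applying the Cauchy–Schwarz inequality gives $Q\triangleq\sum_k\|u^k\|^2\le\Delta/(\gamma\bar c)$. By (5) and $\gamma L\delta\le c\le\kappa$,
$$\sum_tr_{i^t}(x^t)^2\le(\kappa+\gamma L\delta)^2Q\le4\kappa^2Q.$$
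Apply Lemma 3 with $\rho=0$, and note that
$$p\sum_{i\in\mathcal G^t}r_i(x^t)^2\le\mathbb E[r_{i^t}(x^t)^2\mid\mathcal F^{t-1}].$$
Each of the first two terms in (9) then has expectation at most $16\kappa^2H\,\mathbb EQ$. The third is at most $8L^2(T+1)^2\gamma^2Q$.

(b) Take $f=x_1x_2$ on $[-1,1]^2$, $g_i=0$ and $x^0=(1,1)$. Alternate the two blocks, in rounds of $2\lfloor(\delta+1)/2\rfloor$ iterations. Each update reads the other block as it was at the start of the round. Assumption C holds.

Suppose that a round starts at $(a,a)$ with $a\ge\frac12$. Each update lowers $x_i$ by $\gamma\min\{a,x_i+1\}$, which is at least $\gamma/2$ while $x_i\ge-\frac12$. Each block receives at least $3/\gamma$ updates, so the round ends at $(a',a')$ with $a'\le-\frac12$. By symmetry, every round starts in the compact set $\{(a,a):\frac12\le|a|\le1\}$. This set contains no stationary point.

For the second claim, take $f=-\vartheta x_1$ with $\vartheta=2\sqrt\epsilon$, $g_i=0$, $\mathcal X_1=[0,\Delta/\vartheta]$ and $x_1^0=0$. Select block 1 with probability $p$ at the last of every $T+1$ iterations, and block 2 otherwise. Then $\mathbb Ex_1^k\le\gamma\vartheta k/H$.

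For $k\le H\Delta/(16\gamma\epsilon)$, Markov's inequality gives $x_1^k\le\Delta/(2\vartheta)$ with probability at least $\frac12$. On this event $\|M_F(x^k)\|^2=4\epsilon$, because $\Delta\ge8\epsilon$. Hence $\mathbb E\|M_F(x^k)\|^2\ge2\epsilon$ for all such $k$. ∎

### 7.5 Proof of Theorem 3

An accepted step produces a convex combination of two points of $\mathcal K_i(x_i^k)\subseteq\mathcal K_i$. Feasibility follows by induction.

Lemma 1 uses only that the subproblem and the residual are posed over the same closed convex set, and that this set contains $x_i^k$. It therefore holds with $\mathcal K_i(x_i^k)$.

Lemma 2(a) concerns only $f$ and $\mathcal X$. Lemma 2(b) compares two points with the same $i$th block, so both residuals use the same set $\mathcal K_i(x_i)\subseteq\mathcal X_i$, and its proof is unchanged.

Lemma 3 and the estimates of Appendix 7.2 use the constraints only through Lemmas 1 and 2. They give (b)–(d) for $M_F^c$. In particular, $\sum_k\|M_F^c(x^k)\|^2$ is finite almost surely, so $M_F^c(x^k)\to0$ almost surely. ∎
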